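\documentclass[oneside,a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\proof}{\noindent\textbf{Proof.}\hspace{0.3cm}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\title{Dividends, rescue and reinsurance for a risk model with debit interest: a convex--concave theorem for arbitrary claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an insurance company that can stay in business with a negative reserve by borrowing at a debit interest rate. The shareholders control dividends, capital injections with fixed and proportional costs, and the risk itself. The cash flow is a controlled L\'evy-type process without upward jumps, and no shape condition is placed on the claim distribution. We prove that the value function is convex up to one level and strictly concave from that level to zero. Consequently, the deficits at which the company is rescued form one interval, and a dividend in deficit is all or nothing. In the compound Poisson model we obtain an optimal strategy in deficit, and it uses a single excess-of-loss layer. When the credit and debit rates coincide, the minimal probability of absolute ruin is S-shaped on the whole line. This extends the unimodality of one-sided self-decomposable laws to controlled processes.
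\end{abstract}

\noindent{\bf Key words} Absolute ruin, capital injection, coupling, dividend optimization, reinsurance, unimodality.

\bigskip
\noindent{\bf Mathematics Subject Classification (2020)} 91G05; 93E20; 60E07\\
{\bf JEL Classification} C61; G22; G35

\section{Introduction}

The strategy that maximizes the expected discounted dividends of an insurer can be complicated. In the Cram\'er--Lundberg model it is a band strategy \citep{Gerber1969}, also in the presence of reinsurance \citep{AzcueMuler2005} or interest \citep{AlbrecherThonhauser2008}, but this description leaves the number of bands open. Simple strategies are usually obtained by restricting the claims. \citet{Loeffen2008} assumed a completely monotone L\'evy density and \citet{LoeffenRenaud2010} a log-convex tail. Conditions of the same kind are used when shareholders choose between injecting capital and giving up \citep{GajekKucinski2017,LoeffenPalmowski2026}, or may liquidate a distressed company \citep{XuEtAl2026}.

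What to do with a company whose reserve has become negative is a question that goes back to \citet{Borch1969}. He argued that a rescue pays if the deficit is not too large. In the absolute ruin model \citep{Gerber1971} the company borrows, and it is lost only when its premiums no longer cover the interest. \citet{Zhu2013} optimized dividends in this model. She showed that a band strategy is optimal, and that it pays nothing in deficit if the debit rate exceeds the sum of the claim intensity and the discount rate. At a debit rate of ten per cent, this requires fewer than one claim in ten years. Her model also has no equity financing and no risk control, so it does not say when shareholders will rescue the company, or whether they will protect it in the meantime.

These questions depend on the shape of the value function, which need not be concave in distress \citep{AvanziWongZhu2026}. The closest earlier results on that shape concern the probability of absolute ruin. For a diffusion approximation with investment and proportional reinsurance, \citet{LuoTaksar2011} solved the Hamilton--Jacobi--Bellman (HJB) equation explicitly and found an S-shaped solution. Without control and with a single interest rate, the survival probability is the distribution function of a self-decomposable law \citep[see][]{LoeffenPatie2010}. Such laws are unimodal, by \citet{Wolfe1971} for one-sided jumps and by \citet{Yamazato1978} in general. Their proofs rest on a linear equation for the density, which is no longer available under control.

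In this paper we prove that, in deficit, the value function is convex and then strictly concave (Theorem \ref{main}). This holds for every claim distribution, every bounded family of risk controls without upward jumps, and all fixed and proportional injection costs. It has the following consequences.
\begin{itemize}
\item The deficits at which a rescue is worthwhile form a single interval, and all of them can be recapitalized to the same level. Dividends in deficit occur only on one lower interval, where everything permitted is paid out (Theorem \ref{zones}).
\item In the compound Poisson model, an optimal strategy in deficit buys at most one excess-of-loss layer, and buys none below the inflection point (Theorem \ref{optimal}).
\item With a single interest rate, the maximal survival probability is convex--concave on the whole line (Theorem \ref{survival}). In the compound Poisson model, single layers then suffice at every reserve level (Theorem \ref{layers}).
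\end{itemize}

The proof of the main theorem uses neither the HJB equation nor any smoothness. We run three companies on the same claims, and show that the largest failure of convexity over intervals with right endpoint $z$ increases with $z$. Measuring such a failure at three points is the idea of the maximum principle of \citet{Korevaar1983}, and \citet{Hobson1998} used three coupled processes to prove convexity of option prices. Those arguments show that the failure is zero. Here it is in general positive, and the new observation is that its monotonicity forces concavity from the point where convexity ends.

Section 2 sets up the control problem. Section 3 proves the convex--concave theorem and shows where it stops being true. Section 4 derives the optimal strategy in deficit, and Section 5 concludes. Two lemmas of a standard type are proved in the appendix.

\section{The model and the optimization problem}

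Let $B$ be a standard Brownian motion and $N$ an independent Poisson random measure on $(0,\infty)^2$ with intensity $\dif t\,\nu(\dif z)$, where $\nu$ is $\sigma$-finite. Write $\widetilde N$ for the compensated measure. We work on the canonical space of $(B,N)$ with the augmented natural filtration $\{\mathcal F_t\}$.

At each time the company chooses an action $u$ from a Borel space $\mathcal U$. The action determines a drift $\mu(u)$, a volatility $\sigma(u)$, and the loss $g(u,z)\geq0$ caused by a claim $z$. We assume only that these functions are Borel and that
\begin{equation}\label{bound}
M=\sup_{u\in\mathcal U}\Big\{|\mu(u)|+\sigma(u)^2+\int\big(g(u,z)^2\wedge1\big)\,\nu(\dif z)\Big\}<\infty .
\end{equation}
Under a predictable $\mathcal U$-valued process $u$, the net cash flow starts at zero and satisfies
\begin{align*}
\dif X^u_t={}&\mu(u_t)\,\dif t+\sigma(u_t)\,\dif B_t\\
&-\int\big(g(u_t,z)\wedge1\big)\,\widetilde N(\dif t,\dif z)-\int\big(g(u_t,z)-1\big)^+N(\dif t,\dif z).
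\end{align*}
This covers every L\'evy process without upward jumps. It also allows for reinsurance and for bounded positions in a Brownian risky asset.

Interest accrues at the rate $\rho(x)=rx^+-\alpha x^-$ when the reserve is $x$, where $0\leq r\leq\alpha$ and $\alpha>0$. The accumulated dividends $L$ and capital injections $I$ are adapted, nondecreasing and left-continuous. They start at zero and have no common jumps. Under the strategy $\pi=(u,L,I)$, the reserve is the unique solution of
\begin{equation}\label{dyn}
R_t=x+\int_0^t\rho(R_s)\,\dif s+X^u_t-L_t+I_t .
\end{equation}
Thus $R_t$ is the reserve after any claim at time $t$, and $R_{t+}$ is the reserve after any lump-sum transaction at that time. We write $\Delta L_t=L_{t+}-L_t$, and similarly for the other left-continuous processes.

An injection of size $\xi$ costs $K+k\xi$, where $K\geq0$ and $k>1$. The accumulated cost is
$$C_t=kI_t+K\,\#\{s<t:\Delta I_s>0\}.$$
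If $K>0$, then $I$ must be piecewise constant. We write $k=\infty$ when injections are not available. Dividends may not take the reserve below a given floor $\ell\in\mathbb R$, as in \citet{Paulsen2003}. Accordingly, $\pi$ is \emph{admissible} for $x$ if, almost surely, $R_{t+}\geq\ell$ for $\dif L$-almost every $t$, and if $\E\int_{[0,\infty)}e^{-\delta t}\dif C_t<\infty$. Here $\delta>r$ is the force of discount. Put
$$G_t=\int_{[0,t)}e^{-\delta s}(\dif L_s-\dif C_s),\qquad V_\pi(x)=\E[G_\infty],\qquad V(x)=\sup_\pi V_\pi(x),$$
where the supremum is over admissible strategies. We call $V$ the \emph{value function}. The shareholders are never obliged to inject capital, and they abandon the company by making no further transactions.

Our main example is the \emph{compound Poisson model}, in which $B$ is absent. Premiums come in at rate $p>0$. Claims arrive at rate $\lambda>0$ and are distributed as a random variable $U>0$. An action is a reinsurance treaty, described by the part $u(z)$ of a claim $z$ that the insurer retains. Either there is no reinsurance and $u(z)=z$, or $\E U<\infty$ and $\mathcal U$ consists of all functions $u$ with $u(0)=0$ such that $u(z)$ and $z-u(z)$ are nondecreasing. The premium rate net of reinsurance is
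$$p(u)=p-(1+\eta)\lambda\,\E[U-u(U)],\qquad\eta>0 .$$
Without an injection, the reserve cannot rise from any level at or below the critical value $-p/\alpha$. Absolute ruin is therefore part of the dynamics and need not be imposed. With $\ell=-p/\alpha$, $k=\infty$ and no reinsurance, $V$ is the value function of \citet{Zhu2013}. The choice $\ell=0$ forbids dividends in deficit.

\section{The value function}

In this section we work in the general model. The first lemma collects elementary properties of $V$ and the Dynamic Programming Principle. It is proved in the appendix.

\begin{Lemma}\label{basic}
(i) $V$ is nondecreasing and uniformly continuous, and $(x-\ell)^+\leq V(x)\leq(x-\ell)^++A$ for a constant $A$.

(ii) For $x<y$ we have $V(y)-V(x)\leq K+k(y-x)$. If also $x\geq\ell$, then $V(y)-V(x)\geq y-x$. Hence the loss
$$\Lambda_t=V(R_t)-V(R_{t+})-\Delta L_t+\Delta C_t$$
from a lump-sum transaction is nonnegative.

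(iii) For every admissible $\pi$ and every stopping time $\tau$,
\begin{equation}\label{dpp}
V_\pi(x)+\E\big[e^{-\delta\tau}\Lambda_\tau\big]\leq\E\big[G_\tau+e^{-\delta\tau}V(R_\tau)\big]\leq V(x),
\end{equation}
where terms containing $e^{-\delta\tau}$ are zero on $\{\tau=\infty\}$.
\end{Lemma}

For $0<\theta<1$ and $x\leq z$, define
\begin{align*}
D_\theta(x,z)&=V(\theta x+(1-\theta)z)-\theta V(x)-(1-\theta)V(z),\\
H_\theta(z)&=\sup_{x\leq z}D_\theta(x,z).
\end{align*}
Then $0\leq H_\theta(z)\leq\theta V(z)$, and $H_\theta(z)$ measures the failure of convexity on intervals that end at $z$. Let $\gamma=\delta/(\delta+M)$.

\begin{Lemma}\label{coupling}
If $z<b\leq0$, then $H_\theta(z)\leq e^{-\gamma(b-z)}H_\theta(b)$.
\end{Lemma}

\proof Fix $x<z$ and put $y=\theta x+(1-\theta)z$. Let $\pi=(u,L,I)$ be admissible for $y$, with reserve $R$. We construct strategies for a lower company that starts at $x$ and an upper company that starts at $z$. Until the companies meet, the upper one will pay all the dividends and the lower one will receive all the injections.

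Let $W$ be the left-continuous solution of
$$W_t=z-x+\alpha\int_0^tW_s\,\dif s-\frac{L_t}{1-\theta}-\frac{I_t}{\theta},$$
and let $\zeta=\inf\{t\geq0:W_{t+}\leq0\}$. Then $W_t\geq W_{t+}>0$ for $t<\zeta$, and $W_\zeta\geq0\geq W_{\zeta+}$ if $\zeta<\infty$. For $t\leq\zeta$ put
$$\underline R_t=R_t-(1-\theta)W_t,\qquad\overline R_t=R_t+\theta W_t,$$
so that $R_t=\theta\underline R_t+(1-\theta)\overline R_t$. Define the stopping time
$$\tau=\inf\{t\leq\zeta:\overline R_t\geq b\},\qquad\inf\emptyset=\infty .$$
The injections cancel in $\overline R$, so $\overline R$ has no upward jumps. Hence $\overline R_\tau=b$ on $\{\tau<\infty\}$, and $\underline R_t\leq R_t\leq\overline R_t\leq b\leq0$ for $t\leq\tau\wedge\zeta$. For these $t$ all three processes are charged the debit rate, and \eqref{dyn} gives
\begin{equation}\label{outer}
\begin{aligned}
\underline R_t&=x+\int_0^t\rho(\underline R_s)\,\dif s+X^u_t+\frac{I_t}{\theta},\\
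\overline R_t&=z+\int_0^t\rho(\overline R_s)\,\dif s+X^u_t-\frac{L_t}{1-\theta}.
\end{aligned}
\end{equation}

Let both companies use the control $u$. On $[0,\tau\wedge\zeta)$ the lower company receives $\dif I/\theta$, and the upper company pays $\dif L/(1-\theta)$. These dividends are permitted because $\overline R_{t+}\geq R_{t+}$. If $\tau<\infty$, neither company makes a transaction from time $\tau$ on. If $\zeta<\tau=\infty$, both move their reserve to $R_{\zeta+}$ at time $\zeta$ and copy $\pi$ afterwards. There are three possibilities for this move.
\begin{itemize}
\item If $\Delta L_\zeta>0$, then $W_{\zeta+}\leq0$ gives $\ell\leq R_{\zeta+}\leq\underline R_\zeta$. Both moves are permitted dividends, and their mean with weights $\theta$ and $1-\theta$ is $\Delta L_\zeta$.
\item If $\Delta I_\zeta>0$, then $W_{\zeta+}\leq0$ gives $R_{\zeta+}\geq\overline R_\zeta$. Both moves are injections, and their weighted mean is $\Delta I_\zeta$.
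\item Otherwise $W_\zeta=0$, and no move is needed.
\end{itemize}
Each company incurs a fixed cost only at times when $\pi$ does. In the obvious notation, we therefore have on $[0,\tau)$
$$\theta\,\dif\underline L+(1-\theta)\,\dif\overline L=\dif L,\qquad\theta\,\dif\underline C+(1-\theta)\,\dif\overline C\leq\dif C .$$
So both strategies are admissible, and $G_\tau\leq\theta\underline G_\tau+(1-\theta)\overline G_\tau$. Apply the first inequality in \eqref{dpp} to $\pi$, and the second to the two new strategies. This yields
\begin{equation}\label{three}
\begin{aligned}
V_\pi(y)-\theta V(x)-(1-\theta)V(z)&\leq\E\big[e^{-\delta\tau}D_\theta(\underline R_\tau,b)\big]\\
&\leq H_\theta(b)\,\E[e^{-\delta\tau}].
\end{aligned}
\end{equation}

It remains to bound $\E[e^{-\delta\tau}]$. Since $\gamma\leq1$, every action satisfies
$$\gamma\mu+\tfrac12\gamma^2\sigma^2+\int\big(e^{-\gamma g}-1+\gamma(g\wedge1)\big)\,\dif\nu\leq\gamma M\leq\delta .$$
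By It\^o's formula, $\exp(\gamma X^u_t-\delta t)$ is then a nonnegative supermartingale. The interest in \eqref{outer} is nonpositive, so $X^u_\tau\geq b-z$ on $\{\tau<\infty\}$. Hence $\E[e^{-\delta\tau}]\leq e^{-\gamma(b-z)}$. Now take suprema over $\pi$ and $x$ in \eqref{three}.\eop

We next let $\theta$ tend to zero. For $z\leq0$ define
\begin{align*}
q(z)&=\liminf_{h\downarrow0}\frac{V(z)-V(z-h)}{h}\in[0,\infty],\\
H(z)&=\sup_{x\leq z}\big\{V(z)-V(x)-q(z)(z-x)\big\},
\end{align*}
with $\infty\cdot0=0$. Thus $H(z)$ is the greatest height of the tangent at $z$ above the graph to the left of $z$. We have $0\leq H(z)\leq V(z)$, and $H(z)=0$ if $q(z)=\infty$.

\begin{Lemma}\label{tangent}
The function $e^{-\gamma z}H(z)$ is nondecreasing on $(-\infty,0]$.
\end{Lemma}

\proof By Lemma \ref{coupling}, it suffices to show that
$$\limsup_{\theta\downarrow0}H_\theta(z)/\theta=H(z).$$
Write $Q(h)=(V(z)-V(z-h))/h\geq0$. For $d>0$,
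\begin{equation}\label{quot}
\theta^{-1}D_\theta(z-d,z)=V(z)-V(z-d)-d\,Q(\theta d).
\end{equation}
Keeping $d$ fixed shows that the upper limit is at least $H(z)$. If $q(z)=0$, the reverse inequality follows from $Q\geq0$.

Otherwise, take $0<q'<q(z)$ and put $d_0=V(z)/q'>0$. For small $\theta$ we have $Q\geq q'$ on $(0,\theta d_0]$. If $d>d_0$, then $d\,Q(\theta d)\geq d_0Q(\theta d_0)\geq V(z)$ because $V$ is nondecreasing, so \eqref{quot} is nonpositive. Therefore
$$\limsup_{\theta\downarrow0}\frac{H_\theta(z)}{\theta}\leq\max_{0\leq d\leq d_0}\big\{V(z)-V(z-d)-q'd\big\}.$$
Let $q'\uparrow q(z)$. If $q(z)<\infty$, the right-hand side is at most $H(z)+(q(z)-q')d_0$, which tends to $H(z)$. If $q(z)=\infty$, then $d_0\to0$, and the right-hand side tends to $0$ by continuity.\eop

We can now prove the main result.

\begin{Theorem}\label{main}
There is a level $m\in(-\infty,0]$ such that $V$ is convex on $(-\infty,m]$ and strictly concave on $[m,0]$.
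\end{Theorem}

\proof Let $m=\inf\{z\leq0:H(z)>0\}$, with $m=0$ if the set is empty. For the moment we allow $m=-\infty$. By Lemma \ref{tangent}, $H$ vanishes on $(-\infty,m)$, and is positive and strictly increasing on $(m,0]$.

(i) \emph{Convexity.} Suppose that $V$ exceeds its chord somewhere on an interval $[x,z]$ with $z\leq m$. Let $\beta$ be the slope of the chord and $n>0$ the largest excess. Starting from a point of largest excess, let $y<z$ be the first point to its right where the excess is $n/2$. Then $q(y)\leq\beta$, and so
$$H(y)\geq V(y)-V(x)-\beta(y-x)=n/2 .$$
This contradicts $y<m$.

(ii) \emph{A formula for $q$.} For $n>0$ put
$$\Psi(z,n)=\sup_{d>0}\frac{V(z)-V(z-d)-n}{d}.$$
This function is nonincreasing in $n$ and lower semicontinuous in $z$. If $m<z\leq0$, then $q(z)$ is finite and
\begin{equation}\label{slope}
q(z)=\Psi(z,H(z)).
\end{equation}
Indeed, the definition of $H(z)$ shows that every quotient in $\Psi(z,H(z))$ is at most $q(z)$. Along a maximizing sequence for $H(z)$, the distance $d=z-x$ stays away from zero, because $H(z)>0$ and $V$ is continuous. Along this sequence the quotients therefore tend to $q(z)$.

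For $m<y<z$, \eqref{slope} gives $q(y)\geq\Psi(y,H(z))$. Hence
\begin{equation}\label{left}
\liminf_{y\uparrow z}q(y)\geq q(z),\qquad m<z\leq0 .
\end{equation}

(iii) \emph{Every $z_0\in(m,0)$ has a right neighbourhood on which $q\leq q(z_0)$.} Put $n=H(z_0)$ and
$$w(x)=V(x)-V(z_0)-q(z_0)(x-z_0).$$
Then $w\geq-n$ on $(-\infty,z_0]$. Choose $\varepsilon\in(0,-z_0)$ such that $|w|\leq n/2$ on $[z_0-\varepsilon,z_0+\varepsilon]$. For $z\in(z_0,z_0+\varepsilon]$ we have $H(z)\geq n$, so \eqref{slope} gives
\begin{equation}\label{gron}
q(z)-q(z_0)\leq\sup_{x<z}\frac{w(z)-w(x)-n}{z-x}\leq\frac{w(z)^+}{\varepsilon}.
\end{equation}
For the last step, note that the numerator is nonpositive if $x\geq z_0-\varepsilon$. If $x<z_0-\varepsilon$, it is at most $w(z)$, and the denominator exceeds $\varepsilon$.

Suppose that $w$ is positive somewhere on $[z_0,z_0+\varepsilon]$. Then $w(z)e^{-2z/\varepsilon}$ has a positive maximum over this interval at some $z_1>z_0$. The lower left derivative of $w$ at $z_1$, which is $q(z_1)-q(z_0)$, is then at least $2w(z_1)/\varepsilon$. This contradicts \eqref{gron}. So $w\leq0$ on the interval, and \eqref{gron} proves the claim.

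(iv) \emph{Concavity.} Fix $z_0\in(m,0)$, and let $z_1$ be the supremum of those $z\in[z_0,0]$ for which $q\leq q(z_0)$ on $[z_0,z]$. By \eqref{left}, $q(z_1)\leq q(z_0)$, and then (iii) forces $z_1=0$. So $q$ is nonincreasing on $(m,0]$. The slope of a chord of a continuous function lies between the infimum and the supremum of its lower left derivative over that interval. Hence $V$ is concave on $(m,0]$.

If $V$ were affine on some $[z_1,z_2]\subset(m,0]$, then $H$ would be constant on $(z_1,z_2]$. So the concavity is strict. A nondecreasing, strictly concave function on $(-\infty,0]$ is unbounded below, so $m>-\infty$. Continuity extends the conclusion to $[m,0]$.\eop

Zero enters the proof only as the level where the interest rate changes. With a single rate we obtain a result on the whole line. Let $r=\alpha$ and $L=I=0$, and let
$$\Phi(x)=\sup_u\pr\Big(\inf_{t\geq0}R_t>-\infty\Big)$$
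be the maximal probability of avoiding absolute ruin.

\begin{Theorem}\label{survival}
Assume \eqref{bound} and $\sup_u\int(g(u,z)-1)^+\nu(\dif z)<\infty$. Then there is an $m_0\in\mathbb R$ such that $\Phi$ is convex on $(-\infty,m_0)$ and concave on $(m_0,\infty)$.
\end{Theorem}

\proof Under the assumptions, $Z^u=\int_0^\infty e^{-\alpha t}\dif X^u_t$ converges and $\sup_u\E|Z^u|<\infty$. Moreover, $e^{-\alpha t}R_t\to x+Z^u$. Put $\Phi_0(x)=\sup_u\pr(x+Z^u>0)$. Then
$$\Phi_0(x)\leq\Phi(x)\leq\Phi_0(x+\varepsilon)\qquad\text{for all }\varepsilon>0,$$
so $\Phi=\Phi_0$ wherever $\Phi_0$ is right-continuous. It therefore suffices to prove the theorem for $\Phi_0$.

For $x<b$, let $\tau_b$ be the first time that $R$ reaches $b$, and put $\Phi_{b,\delta}(x)=\sup_u\E[e^{-\delta\tau_b}]$. As $\delta\downarrow0$, this increases to $\sup_u\pr(\tau_b<\infty)$, which is at least $\Phi_0(x)$. Switching to a constant action $u_0$ at time $\tau_b$ shows that
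$$\Phi_0(x)\geq\pr(b+Z^{u_0}>0)\,\sup_u\pr(\tau_b<\infty).$$
Consequently,
\begin{equation}\label{limit}
\Phi_0(x)=\lim_{b\to\infty}\lim_{\delta\downarrow0}\Phi_{b,\delta}(x).
\end{equation}

Up to time $\tau_b$, the process $R-b$ is the reserve in the model of Section 2 with drift $\mu+\alpha b$, credit rate $0$, $\ell=0$ and $k=\infty$. By \eqref{dpp}, the value function of that model satisfies
\begin{equation}\label{shift}
V(x-b)=V(0)\,\Phi_{b,\delta}(x),\qquad x<b .
\end{equation}
If $\Phi_{b,\delta}(x)>0$ for some $x<b$, then $V(0)>0$, since a control that takes $x-b$ to $0$ takes $0$ to at least $b-x$. By Theorem \ref{main}, $\Phi_{b,\delta}$ is thus convex and then concave on $(-\infty,b)$. This property passes to pointwise limits, as one sees along a subsequence for which the inflection points converge in $[-\infty,\infty]$. So \eqref{limit} gives the claim. The point $m_0$ is finite because $\Phi_0$ increases from $0$ to $1$.\eop

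When $\mathcal U$ has one element, Theorem \ref{survival} states that the self-decomposable variable $Z^u$ is unimodal. We thus recover the theorem of \citet{Wolfe1971} for laws with finite mean. The next two remarks show that the restrictions on the range and on the jumps are needed.

\begin{Remark}\rm
Theorem \ref{main} does not extend beyond zero for any $r<\alpha$. Take the compound Poisson model without reinsurance, with $k=\infty$, $\ell>0$, $U>\ell+p/\alpha$ and $r<\delta<\lambda+\delta<\alpha$. From $x\in(-p/\alpha,\ell)$, dividends are possible only if $\ell$ is reached before the first claim. On $[-p/\alpha,0]$, therefore, $V$ is a positive multiple of $(p+\alpha x)^{(\lambda+\delta)/\alpha}$, which is strictly concave. On $[0,\ell]$ it solves $(p+rx)V'=(\lambda+\delta)V$, so it is strictly convex.
\end{Remark}

\begin{Remark}\rm
Yamazato's theorem allows upward jumps, but its controlled version does not. Consider two actions. The first earns $p>0$ per unit time without risk. The second earns only unit gains, at the times $T_i$ of a Poisson process with rate $\lambda>\alpha$. Put $c=-p/\alpha$, so that $\Phi=1$ on $[c,\infty)$. We have $\Phi(c-1)<1$, because $\pr(\sum_ie^{-\alpha T_i}<1)>0$.

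From $x\in(c-1,c)$ the reserve falls, and a gain received before it reaches $c-1$ secures survival. The time spent on the second action during this fall is greatest when that action is used throughout. Hence
$$1-\Phi(x)=\big(1-\Phi(c-1)\big)\Big(\frac{x}{c-1}\Big)^{\lambda/\alpha},\qquad c-1<x<c .$$
So $\Phi$ is strictly concave on $(c-1,c)$ and then jumps upwards, and the conclusion of Theorem \ref{survival} fails.
\end{Remark}

\section{The optimal strategy in deficit}

We first locate the transactions in the general model, with $\ell\leq0$. Call a lump-sum transaction \emph{efficient} if its loss $\Lambda$ is zero. By \eqref{dpp}, an optimal strategy makes no other lump-sum transactions.

\begin{Definition}
Let $\mathcal B$ be the set of $x<0$ from which some dividend is efficient, and $\mathcal R$ the set of $x<0$ from which some injection is efficient. Put
$$a=\max\{x\in[\ell,0]:V(x)=V(\ell)+x-\ell\}.$$
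\end{Definition}

\begin{Theorem}\label{zones}
(i) $\mathcal B=(\ell,a]\setminus\{0\}$, and from every $x\in\mathcal B$ it is efficient to pay the whole amount $x-\ell$. If $\mathcal B\neq\emptyset$, then $a\leq m$. On $(a,0)$ we have $V'>1$ wherever $V'$ exists.

(ii) If $\mathcal R\neq\emptyset$, there are levels $c_1\leq c_2\leq m\leq c^*$ such that $\mathcal R=[c_1,c_2]\setminus\{c^*,0\}$. From every $x\in\mathcal R$ it is efficient to inject $c^*-x$. If $K=0$, one can take $c_2=m=c^*$.

(iii) If $\mathcal B$ and $\mathcal R$ are both nonempty, then $a\leq c_1$.
\end{Theorem}

\proof (i) All slopes of $V$ on $[\ell,\infty)$ are at least $1$. So a dividend from $x$ to $y$ is efficient exactly when $V$ has slope $1$ on $[y,x]$. Suppose that $V'(x)=1$ for some $x\in(\ell,0)$. If $x\geq m$, strict concavity gives slopes less than $1$ to the right of $x$, which is impossible. So $x<m$, and convexity gives slope $1$ on all of $[\ell,x]$. Hence $x\leq a$. All the assertions follow.

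(ii) Put $f(x)=V(x)-kx$. Then $f(x)\geq f(y)-K$ for $x<y$, with equality exactly when the injection from $x$ to $y$ is efficient. On $(-\infty,m]$ the function $f$ is convex, and it tends to $\infty$ at $-\infty$. Let $[c_1,c_2]$ be its set of minimizers on this half-line.

If $K=0$, then $f$ is nonincreasing and $c_2=m$. A point $x<0$ lies in $\mathcal R$ exactly when $f$ is constant on a right neighbourhood of $x$. By Theorem \ref{main}, this means that $x\in[c_1,m)$. Take $c^*=m$.

If $K>0$, choose an efficient injection, from $x_0<0$ to $c^*$ say. For all $x<c^*$ we have $f(x)\geq f(c^*)-K=f(x_0)$. So $x_0$ is a local minimum of $f$. By strict concavity it is not in $(m,0)$, and by convexity it lies in $[c_1,c_2]$. The same applies to every point of $\mathcal R$. Since $f(c^*)>f(x_0)$, we have $c^*>c_2$, and the injection to $c^*$ is efficient from all of $[c_1,c_2]$. Finally, $c^*$ maximizes $f$ on $(x_0,\infty)$, and $f$ is strictly increasing on $[c_2,m]$. Hence $c^*\geq m$.

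(iii) On $[\ell,a]$ the slope of $f$ is $1-k<0$. By convexity, $f$ is strictly decreasing on $(-\infty,a]$.\eop

Read from left to right, the interval $(\ell,0)$ thus consists of at most four zones, in which the shareholders
$$\text{pay out everything},\quad\text{rely on credit},\quad\text{rescue},\quad\text{rely on credit}.$$
Some zones may be empty, and the rescue interval may extend below $\ell$. If costs are purely proportional, a rescue restores the reserve to the inflection point $m$.

For the rest of this section we consider the compound Poisson model with $\ell=-p/\alpha$ or $\ell=0$. By Theorem \ref{main}, $V$ is absolutely continuous on $(-\infty,0]$ and differentiable there outside a countable set. Also $V>0$ on $(-p/\alpha,\infty)$, because the reserve grows without bound if there are no claims and no reinsurance. At a point $x<0$ of differentiability, define
$$\mathcal L^u_V(x)=(p(u)+\alpha x)V'(x)-(\lambda+\delta)V(x)+\lambda\,\E\big[V(x-u(U))\big].$$
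The following form of the HJB equation is proved in the appendix.

\begin{Lemma}\label{hjb}
If $V$ is differentiable at $x<0$, then $\sup_u\mathcal L^u_V(x)\leq0$. Equality holds if $x\notin\mathcal B\cup\mathcal R\cup\{\ell,m\}$.
\end{Lemma}

A \emph{layer} with deductible $d\geq0$ and width $n\in[0,\infty]$ is the treaty
$$u_{d,n}(z)=z-\min\{(z-d)^+,n\}.$$
Width zero means no reinsurance.

\begin{Lemma}\label{layer}
At each $x<0$ where $V$ is differentiable, $\sup_u\mathcal L^u_V(x)$ is attained by a layer $u_x$, which can be chosen to be Borel in $x$ and to have width zero for $x\leq m$.
\end{Lemma}

\proof We may assume that reinsurance is available. Up to terms that do not depend on $u$, $\mathcal L^u_V(x)$ equals $\lambda\E[\psi(u(U))]$, where
$$\psi(y)=V(x-y)+(1+\eta)V'(x)\,y,\qquad y\geq0 .$$
By Theorem \ref{main}, $q$ is the left derivative of $V$, and
$$J(x)=\{y<x:q(y)>(1+\eta)V'(x)\}$$
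is an interval. It is empty if $x\leq m$. If $x>m$ it is bounded, since $V'(x)>0$ and $q(y)\to0$ as $y\to-\infty$. If $J(x)$ is empty, then $\psi$ is nondecreasing and $u(z)=z$ is a maximizer.

Otherwise put $d=x-\sup J(x)$ and $d'=x-\inf J(x)$. Then $\psi$ is nondecreasing on $[0,d]$, nonincreasing on $[d,d']$ and nondecreasing on $[d',\infty)$. Given a treaty $u$, we find $n$ such that
\begin{equation}\label{point}
\psi(u(z))\leq\psi(u_{d,n}(z))\qquad\text{for all }z\geq0 .
\end{equation}
If $u<d'$ everywhere, take $n=\infty$, because $z\wedge d$ maximizes $\psi$ on $[0,z\wedge d']$. If not, choose $z_0$ with $u(z_0)=d'$ and take $n=z_0-d'$. For $z\leq z_0$ we have $u(z)\in[(z-n)^+,z\wedge d']$, and $u_{d,n}(z)$ is the point of this interval nearest to $d$. For $z>z_0$ we have $d'\leq u(z)\leq z-n=u_{d,n}(z)$. In both cases \eqref{point} holds.

By dominated convergence, $\E[\psi(u_{d,n}(U))]$ is continuous in $n\in[0,\infty]$. It is Borel in $x$, since $J(x)$ increases with $x$ on $(m,0)$. The least maximizing width gives the required $u_x$.\eop

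Pointwise comparison with a layer is a familiar device in one-period reinsurance \citep[e.g.][]{ChiTan2011}. Theorem \ref{main} makes it available in the dynamic problem. At $m$, and at the points where $V$ is not differentiable, we set $u_x(z)=z$. Put
$$\mathcal C=(-p/\alpha,0)\setminus(\mathcal B\cup\mathcal R).$$

\begin{Definition}\label{rule}
The strategy $\pi^*$ acts as follows when the current reserve is $x<0$.

(a) If $x\in\mathcal R$, inject $c^*-x$.

(b) If $x\in\mathcal B\setminus\mathcal R$, pay the dividend $x+p/\alpha$.

(c) If $x\in\mathcal C$, make no transaction and use the layer $u_x$.

(d) If $x\leq-p/\alpha$ and $x\notin\mathcal R$, abandon the company.
\end{Definition}

\begin{Theorem}\label{optimal}
Let $x<0$. The strategy $\pi^*$ is well defined and admissible up to $T=\inf\{t\geq0:R_{t+}\geq0\}$, and
\begin{equation}\label{attain}
V(x)=\E\big[G_{T+}+e^{-\delta T}V(R_{T+})\big].
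\end{equation}
Hence, for any $\varepsilon\geq0$, following $\pi^*$ until the deficit is cleared and then an $\varepsilon$-optimal strategy is $\varepsilon$-optimal.
\end{Theorem}

\proof Put $v(y)=p(u_y)+\alpha y$. By Lemmas \ref{hjb} and \ref{layer}, $\mathcal L^{u_y}_V(y)=0$ for all but countably many $y<0$ outside $\mathcal B\cup\mathcal R$. Since $V$ is nondecreasing, these $y$ satisfy
\begin{equation}\label{speed}
(p+\alpha y)V'(y)\geq v(y)V'(y)\geq\delta V(y).
\end{equation}

We first show that $V=0$ in case (d). Suppose that $\mathcal R\neq\emptyset$ and $c_2\leq-p/\alpha$. Then $\mathcal B=\emptyset$ by Theorem \ref{zones}(iii), and \eqref{speed} shows that $V(y)(p+\alpha y)^{-\delta/\alpha}$ is nondecreasing on $(-p/\alpha,0)$. So $V$ vanishes at $-p/\alpha$, and hence below it. In the remaining case, a point as in (d) lies to the left of $\mathcal B\cup\mathcal R$. Below that point $p+\alpha y<0$, so \eqref{speed} and continuity give $V=0$ up to it.

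If $\mathcal R\neq\emptyset$, then $V(c^*)>0$ and $c^*\notin\mathcal B\cup\mathcal R$. An injection therefore ends in $\mathcal C\cup[0,\infty)$. A dividend is followed by (d), again by Theorem \ref{zones}(iii).

The set $\mathcal C$ consists of at most two intervals, each open on the right, with right endpoint $c_1\in\mathcal R$ or $0$. On $\mathcal C$ we have $0<v\leq p$ and, almost everywhere, $1/v\leq V'/(\delta V)$. So the time $\int_{y_0}^{y_1}\dif y/v(y)$ needed to move from $y_0\in\mathcal C$ to $y_1$ is finite, up to the right endpoint. We define the motion between claims by inverting this integral. The resulting path is Lipschitz and increasing, solves $\dot y=v(y)$ almost everywhere, and spends no time in a null set. Between successive claims there is at most one transaction, and its size is bounded. Thus $\pi^*$ is well defined and admissible.

Consider $Y_t=G_{t+}+e^{-\delta t}V(R_{t+})$, stopped at $T$. The transactions are efficient, so they do not change $Y$, and $Y_0=V(x)$. After abandonment $Y$ is constant. While the reserve is at $y\in\mathcal C$, the drift of $Y$ and the compensator of its claim jumps add up to $e^{-\delta t}\mathcal L^{u_y}_V(y)\,\dif t$, which vanishes for almost every $t$. So $Y$ is a martingale. Up to $T$, the values $V(R_{t+})$ and the total dividends are bounded, and the discounted costs are integrable. Letting $t\to\infty$ gives \eqref{attain}.\eop

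For the probability of absolute ruin, the conclusion on reinsurance holds at positive reserves as well.

\begin{Theorem}\label{layers}
Let $r=\alpha$, $\E U<\infty$ and $x>-p/\alpha$. The maximal survival probability $\Phi(x)$ is unchanged if the insurer may use only layers.
\end{Theorem}

\proof We have $\Phi_0(x)\geq e^{-\lambda t}\Phi_0(y)$, where $t$ is the time needed to move from $x$ to $y>x$ without claims or reinsurance. So $\Phi_0$ is right-continuous at $x$, and $\Phi(x)=\Phi_0(x)$. For $b>x^+$, apply Theorem \ref{optimal} to the shifted model in \eqref{shift}. It gives a control that uses only layers and satisfies
$$\pr(\tau_b<\infty)\geq\E[e^{-\delta\tau_b}]=\Phi_{b,\delta}(x).$$
After $\tau_b$, buy no reinsurance. By \eqref{limit}, the survival probabilities of these strategies approach $\Phi_0(x)$ as $\delta\downarrow0$ and then $b\to\infty$.\eop

Finally, we relate the inflection point to the condition of \citet{Zhu2013}.

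\begin{Theorem}\label{location}
Let $k=\infty$.

(i) If $\alpha>\lambda+\delta$, then $m=-p/\alpha$ and $\mathcal B=\emptyset$.

(ii) If $\alpha<\lambda+\delta$, then $m>-p/\alpha$.

(iii) If $\alpha>\delta$, then $m\leq-p/\alpha+\lambda\E U/(\alpha-\delta)$.
\end{Theorem}

\proof Here $V=0$ on $(-\infty,-p/\alpha]$, so $m\geq-p/\alpha$. Write $y=x+p/\alpha$.

(i) Waiting for the reserve to reach zero gives $V(x)\geq V(0)(\alpha y/p)^{(\lambda+\delta)/\alpha}$ on $(-p/\alpha,0)$. The right derivative of $V$ at $-p/\alpha$ is thus infinite, which rules out $m>-p/\alpha$. Now use Theorem \ref{zones}(i).

(ii) Suppose that $m=-p/\alpha$. Then $\mathcal C=(-p/\alpha,0)$, and concavity gives $yV'(x)\leq V(x)$ there. Put $j=\E[U-u_x(U)]$, so that $0<v(x)\leq\alpha y-\lambda j$. For almost every $x\in\mathcal C$, the equation $\mathcal L^{u_x}_V(x)=0$ and Markov's inequality give
$$\alpha-\frac{\lambda j}{y}\geq\delta+\lambda\pr(u_x(U)\geq y)\geq\delta+\lambda\pr(U\geq2y)-\frac{\lambda j}{y}.$$
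Letting $y\downarrow0$ yields $\alpha\geq\lambda+\delta$, a contradiction.

(iii) For almost every $x\in(-p/\alpha,m)$, Lemma \ref{hjb} and convexity give
$$\alpha yV'(x)\leq\delta V(x)+\lambda\E[V(x)-V(x-U)]\leq(\delta y+\lambda\E U)V'(x).$$
Since $V'(x)>0$, it follows that $(\alpha-\delta)y\leq\lambda\E U$.\eop

\begin{Remark}\rm
Part (i) contains Zhu's theorem on dividends in deficit: under her condition, $V$ has no convex part above the critical value. Part (ii) holds also for $\ell=0$. A ban on dividends in deficit therefore does not remove the range of reserves in which shareholders prefer risk and buy no reinsurance.
\end{Remark}

\section{Conclusion}

We considered an insurer that borrows when in deficit and controls its dividends, its capital injections and its risk. For arbitrary claims, its value function on the negative half-line is convex and then strictly concave. This gives one rescue interval and an all-or-nothing rule for dividends. In the compound Poisson model it also gives an optimal strategy in deficit that uses a single reinsurance layer. With one interest rate, the shape theorem and the sufficiency of layers hold for the probability of absolute ruin at positive reserves too. We have not described the dividend strategy at positive reserves, where the shape theorem can fail. Outside the compound Poisson model we have located the efficient transactions, but have not constructed an optimal risk control.

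\section*{APPENDIX}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{basic}.} Solutions of \eqref{dyn} are ordered by their initial values. A strategy that is admissible for $x$ is therefore admissible for every larger initial reserve, with the same return. So $V$ is nondecreasing. Paying $(x-\ell)^+$ and stopping gives the lower bound in (i).

For the upper bound, choose $w\in C^2$ with $0\leq w''\leq2$, $w=0$ on $(-\infty,\ell-1]$ and $w'=1$ on $[\ell,\infty)$. Then $(x-\ell)^+\leq w(x)\leq(x-\ell)^++1$. For every action,
\begin{align*}
(\rho(x)+\mu)w'(x)&+\tfrac12\sigma^2w''(x)+\int\big(w(x-g)-w(x)+(g\wedge1)w'(x)\big)\,\dif\nu\\
&\leq rx^++M\leq\delta w(x)+r\ell^++M .
\end{align*}
A dividend lowers $w(R)$ by its amount, and an injection raises $w(R)$ by at most its amount. It\^o's formula, localization and $w\geq0$ now give
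$$\E\int_{[0,\infty)}e^{-\delta t}\dif L_t\leq w(x)+\frac{r\ell^++M}{\delta}+\E\int_{[0,\infty)}e^{-\delta t}\dif I_t .$$
So the upper bound holds with $A=1+(r\ell^++M)/\delta$.

For (ii), make the transaction at time zero and then follow an arbitrary admissible strategy. If that strategy also begins with a lump sum, replace the two transactions by their net amount. This preserves admissibility and does not lower the return.

We turn to the first inequality in \eqref{dpp}. Up to null sets, a strategy is a non-anticipating functional of $(B,N)$. Given $\mathcal F_\tau$, on $\{\tau<\infty\}$, the increments of $(B,N)$ after $\tau$ form a copy of $(B,N)$. For almost every fixed path up to $\tau$, the part of $\pi$ strictly after $\tau$ is therefore an admissible strategy for the initial reserve $R_{\tau+}$. This is the usual conditioning argument \citep[see][]{ClaisseTalayTan2016}. It gives
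$$\E[G_\infty-G_{\tau+}\mid\mathcal F_\tau]\leq e^{-\delta\tau}V(R_{\tau+}),$$
and taking expectations proves the inequality.

To prove uniform continuity, fix $h,t>0$ and put $\xi=he^{\alpha t}$. Let $\pi=(u,L,I)$ be admissible for $x+h$, with reserve $R$. Starting from $x$, use $u$, $I$ and $L'=(L-\xi)^+$ on $[0,t)$, and call the reserve $R'$. At time $t$, pay $(R'_t-\ell)^+$ and stop. The process $\chi_s=R_s-R'_s+L_s\wedge\xi$ satisfies
$$\chi_s=h+\int_0^s\big(\rho(R_{s'})-\rho(R'_{s'})\big)\dif s'\leq h+\alpha\int_0^s\chi_{s'}^+\,\dif s' .$$
So $\chi_s\leq\xi$ on $[0,t]$. When $L'$ increases we have $L_{s+}\geq\xi$, and hence $R'_{s+}\geq R_{s+}\geq\ell$. The new strategy is thus admissible. It omits at most $\xi$ of dividends before time $t$, and $R'_t\geq R_t-\xi$. The first inequality in \eqref{dpp} with $\tau=t$, together with the upper bound on $V$, gives
$$V(x+h)\leq V(x)+2he^{\alpha t}+Ae^{-\delta t}.$$
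Choosing $t$ large and then $h$ small proves uniform continuity.

For the second inequality in \eqref{dpp}, take a finite grid and an $\varepsilon$-optimal strategy for each grid point. Follow $\pi$ on $[0,\tau)$. Then use the strategy of the largest grid point not exceeding $R_\tau$, or stop if there is none. This is admissible, so its return is at most $V(x)$. Let the grids increase to a dense subset of $\mathbb R$ and let $\varepsilon\downarrow0$. Since $V$ is continuous, nonnegative and nondecreasing, monotone convergence completes the proof.\eop

\noindent{\bf Proof of Lemma \ref{hjb}.} Write $q=V'(x)$. Let $t>0$ be small, let $\pi$ be admissible for $x$, and let $S_1$ be the time of the first claim. Put
$$\tau=t\wedge S_1\wedge\inf\{s:L_{s+}+I_{s+}\geq t\}.$$
If $K>0$, take also the minimum with the time of the first injection. Then $L_\tau+I_\tau\leq t$, no fixed cost is paid before $\tau$, and $R_s=x+O(t)$ for $s<\tau$. Here and below, the error terms are uniform in $\pi$. By differentiability at $x$, with $R_{0-}=x$,
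$$V(R_{\tau-})=V(x)+q\int_0^\tau(p(u_s)+\alpha x)\,\dif s-qL_\tau+qI_\tau+o(t).$$
Let $F$ be the law of $U$. The compensation formula and the uniform continuity of $V$ give
$$\E[V(R_\tau)-V(R_{\tau-})]=\lambda\,\E\int_0^\tau\!\!\int\big(V(x-u_s(z))-V(x)\big)F(\dif z)\,\dif s+o(t).$$
Taking the discounting into account, we obtain
\begin{equation}\label{expand}
\begin{aligned}
&\E\big[G_\tau+e^{-\delta\tau}V(R_\tau)\big]-V(x)\\
&\qquad=\E\Big[\int_0^\tau\mathcal L^{u_s}_V(x)\,\dif s-(q-1)L_\tau-(k-q)I_\tau\Big]+o(t).
\end{aligned}
\end{equation}
The term in $I_\tau$ is absent if $K>0$ or $k=\infty$. With a constant treaty $u$ and $L=I=0$, \eqref{dpp} and \eqref{expand} give $\mathcal L^u_V(x)\leq0$.

Now let $x\notin\mathcal B\cup\mathcal R\cup\{\ell,m\}$, and suppose that $\sup_u\mathcal L^u_V(x)\leq-\beta<0$. After decreasing $\beta$, we have the following.
\begin{itemize}
\item If $x>\ell$, then $q-1\geq\beta$ by Theorem \ref{zones}(i). If $x<\ell$, no dividend is possible near $x$.
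\item If $K=0$ and $k<\infty$, then $k-q\geq\beta$. Indeed, $q=k$ would give slopes above $k$ if $x>m$, and would give $x\in\mathcal R$ if $x<m$.
\item If $K>0$ and $k<\infty$, every injection from a neighbourhood of $x$ has loss at least $\beta$. Indeed, $f(y)=V(y)-ky$ tends to $-\infty$ as $y\to\infty$, so $f(y)+K-\max_{y'\geq y}f(y')$ is continuous. It is positive at $x$ because $x\notin\mathcal R$.
\end{itemize}
The right-hand side of \eqref{expand} is therefore at most $-\beta\E[\tau+L_\tau+I_\tau]+o(t)$.

Put $\xi=t-L_\tau-I_\tau\in[0,t]$. On $\{\tau<t<S_1\}$ we claim that $\Lambda_\tau\geq\beta\xi-o(t)$. This is clear if the transaction at $\tau$ is an injection and $K>0$. In the other cases the lump sum at $\tau$ has size at least $\xi$. Its loss is nondecreasing in its size by Lemma \ref{basic}(ii), and the loss for size $\xi$ is at least $\beta\xi-o(t)$ by differentiability at $x$. This proves the claim.

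On all of $\{S_1>t\}$ we thus have
$$\beta(\tau+L_\tau+I_\tau)+e^{-\delta\tau}\Lambda_\tau\geq\beta t-o(t).$$
The first inequality in \eqref{dpp} gives $V_\pi(x)\leq V(x)-\beta te^{-\lambda t}+o(t)$, uniformly in $\pi$. For small $t$ this contradicts the definition of $V(x)$.\eop

\end{document}
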